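# Limited Visibility Can Beat the Linear Noise Bound: Near-Minimax Map Errors for Planar SLAM with Random Landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how far the linear noise bound for decoupled moving horizon estimation (MHE) in simultaneous localization and mapping (SLAM) can be improved. We consider a steerable planar robot with pose and relative position measurements, adversarial noise of small size $\delta$, and $L$ independent, uniformly distributed landmarks in a fixed square. Visibility is reported correctly and is governed by a sensor range known to within $\varepsilon\le\delta$. The error is the $q$-th power mean of the landmark errors after rigid alignment, with $1\le q<\infty$. Decoupled schemes, which steer by the ego-state measurements and treat each landmark separately, cannot improve on the order $\delta$. Over all feedback laws and estimators, the optimal error is, up to logarithmic factors,
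$$\varepsilon+\delta\min\{1,\ \delta+1/(L\delta)\}^{1/q}.$$
For $L\ge\delta^{-2}$ and $\varepsilon\le\delta^2$, this is $\delta^{3/2}$ for the root-mean-square error and $\delta^2$ for the mean error. The rate is attained by a grid survey, a decoupled estimate and one linear program on the visibility indicators.

## I. Introduction

In simultaneous localization and mapping (SLAM), a robot estimates its own state together with the positions of landmarks that it sees only intermittently. For unknown but bounded noise, guarantees are available from set-membership methods [2], [3] and from moving horizon estimation (MHE) [4], including MHE with poorly excited parameters [5], [6]. Trisovic, Didier, Muntwiler and Zeilinger [1] analyze a decoupled MHE scheme, which first estimates the ego-state and then updates each landmark separately. Their landmark error bound is linear in the noise and remains valid under limited visibility.

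In [1], the visibility indicators determine which measurements are available. If they arise from a finite sensor range, as in the simulations of [1], they are also measurements themselves. Such information has been used in robot localization [7] and sensor networks [8], and resolution limits are known for tracking with binary sensors at known positions [9]. The closest reconstruction results concern random geometric graphs [10], [11]. After rescaling to a fixed square, the best error obtained in [10] for $n$ points is $O(\sqrt{\log n/n})$. In these graph models all points are random. In robust SLAM, the viewpoints are unknown and are displaced by an adversary who knows the map.

This paper quantifies the value of visibility information against that adversary. We use the planar robot and range measurement model of [1], with uniformly random landmarks and errors measured after rigid alignment. Decoupled schemes are shown to be confined to errors of order $\delta$, the noise bound. With sufficiently many landmarks and a sufficiently sharp sensor range, the optimal order of the $q$-th power mean error is $\delta^{1+1/q}$, up to logarithms. The lower bound covers all feedback laws, estimators and mission lengths. We are not aware of an earlier upper or lower bound with this exponent.

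Section II collects the tools, and Section III states the problem and the main result. Section IV proves the lower bounds, and Section V analyzes an estimator that matches them. Section VI discusses the assumptions.

*Notation:* Let $n(\phi)=(\cos\phi,\sin\phi)^\top$, and let $R(\phi)$ be the rotation by $\phi$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1,\|\cdot\|_2$ are norms of functions on $\mathbb R^2$. The area of a planar set, or the size of an index set, is $|\cdot|$. A *rigid field* is a map $m(x)=m_0+\vartheta R(\pi/2)x$. It satisfies $(x-z)^\top(m(x)-m(z))=0$. We fix $\Omega=[0,W]^2$ with $W\ge4$, and $q\in[1,\infty)$. Positive constants $c,C,C_1,\dots$ depend only on $W$ and $q$. Throughout, $\delta$ is sufficiently small in terms of $W$ and $q$, and $\ell=\log(1/\delta)$.

## II. Preliminaries

In this section, we recall two classical estimates and introduce the property of the map that the upper bound requires.

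**Theorem 1** (Relative Vapnik–Chervonenkis inequalities, see [12, Sec. 5]). *Let $\lambda_L$ be the empirical measure of $L$ independent samples from $\lambda$. Consider a class of sets that cuts at most $S$ subsets out of any $2L$ points. With probability at least $1-2\eta$, every $U$ in the class satisfies*
$$|\lambda_L(U)-\lambda(U)|\le 2\sqrt{\max\{\lambda_L(U),\lambda(U)\}\,\frac{\log S+\log(4/\eta)}{L}}.$$

From now on, $\lambda$ is the uniform distribution on $\Omega$, and $\lambda_L$ is the empirical measure of the map $x^1,\dots,x^L$, with $L\ge2$.

**Definition 1.** A *test set of order $M$* is a set $Q\cap V$ or $Q\setminus V$, where $Q\subseteq\Omega$ is a closed axis-parallel rectangle and $V$ is a union of at most $M$ closed annuli. The map is *regular* if, for all $M\ge1$ and all test sets $U$ of order $M$,
$$\big|\sqrt{\lambda_L(U)}-\sqrt{\lambda(U)}\big|\le12\sqrt{M\log L/L}.\tag{1}$$

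**Lemma 1.** *Independent uniform landmarks form a regular map with probability at least $1-1/L$.*

*Proof:* Rectangles have VC dimension 4 and discs have VC dimension 3. By Sauer's lemma, $S\le2(2L+1)^{6M+4}$ for test sets of order $M$. With $\eta=2^{-M-1}/L$, we get $\log S+\log(4/\eta)\le36M\log L$. Apply Theorem 1 and sum the failure probabilities over $M$. ∎

For $0<t\le1/100$, define the outer and inner bands and their kernels by
$$B_t^\pm=\{r\in\mathbb R^2:\ t\le\pm(\|r\|-1)\le2t\},\qquad K_t^\pm=t^{-1}\mathbf 1_{B_t^\pm}.$$
The kernel $K_t^\pm$ is an average of arc length measures of circles, and $tK_t^\pm$ is a difference of two disc indicators. The Bessel function bounds $|J_0(s)|,|J_1(s)|\le Cs^{-1/2}$ therefore give the Fourier estimate
$$|\widehat{K_t^\pm}(\omega)|\le C\|\omega\|^{-1/2}\min\{1,(t\|\omega\|)^{-1}\}.\tag{2}$$
As $t\to0$, both kernels converge weakly to the arc length measure $\sigma$ of the unit circle.

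## III. Problem Formulation

We consider the robot and range measurement model of [1], with ego-state $x^s_k=(p_k,\theta_k)$ and input $u_k\in\mathbb R^2$:
$$\begin{aligned}
p_{k+1}&=p_k+u_{1,k}\,n(\theta_k)+v_{p,k},\qquad \theta_{k+1}=\theta_k+u_{2,k}+v_{\theta,k},\\
y^s_k&=(y_k^p,y_k^\theta)=x^s_k+\xi^s_k,\\
y^l_k&=a^l_k\big(R(-\theta_k)(x^l-p_k)+\xi^l_k\big),\qquad l=1,\dots,L.
\end{aligned}\tag{3}$$
The *data* consist of $y^s_k$, $y^l_k$ and the visibility indicators $a^l_k\in\{0,1\}$. As in [1], data association is correct. The unit of length is the sensor range.

**Assumption 1.** The noise satisfies $\|v_k\|,\|\xi^s_k\|,\|\xi^l_k\|\le\delta$ for all $k,l$, and $p_0\in\Omega$.

**Assumption 2.** For a known $\varepsilon\in[0,\delta]$, we have $a^l_k=1$ if $\|x^l-p_k\|\le1-\varepsilon$, and $a^l_k=0$ if $\|x^l-p_k\|>1+\varepsilon$.

**Assumption 3.** The landmarks are independent and uniformly distributed in $\Omega$.

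A *disturbance* is any choice of initial state, noise and indicators that satisfies Assumptions 1 and 2. It may depend on the map.

**Definition 2.** A *strategy* consists of a finite duration, causal feedback laws from data to inputs, and an estimator $(\hat x^1,\dots,\hat x^L)$. These are Borel maps and may depend on $W,q,\delta,\varepsilon,L$. A strategy is *decoupled* if the inputs depend only on the history of $y^s$, and each $\hat x^l$ depends only on the histories of $y^s$, $a^l$ and $y^l$.

The scheme of [1] is decoupled for all horizons and weights, provided that the inputs do not depend on landmark data. We measure accuracy by
$$\mathrm{err}_q=\min_\Gamma\Big(\frac1L\sum_{l=1}^L\|\hat x^l-\Gamma x^l\|^q\Big)^{1/q},$$
where $\Gamma$ ranges over rigid motions. The *risk* of a strategy is $\mathbb E\sup\mathrm{err}_q$, with the supremum over disturbances and the expectation over maps. Let $\mathcal R_q$ and $\mathcal R_q^{\rm dec}$ be its infima over all strategies and over decoupled strategies, respectively.

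**Theorem 2.** *Let Assumptions 1–3 hold, and set*
$$\Psi_q=\delta\min\{1,\ \delta+1/(L\delta)\}^{1/q}.$$
*For all sufficiently small $\delta$, all $\varepsilon\in[0,\delta]$ and all $L\ge2$:*

1. $c\,\delta\le\mathcal R^{\rm dec}_q\le4\delta$;
2. $c\,(\varepsilon+\ell^{-2}\Psi_q)\le\mathcal R_q\le C(\varepsilon+\ell^{3}\Psi_q)$.

Thus decoupling is optimal up to logarithms if $L\le1/\delta$, and up to a constant if $\varepsilon$ is comparable to $\delta$. If $L\ge\delta^{-2}$ and $\varepsilon\le\delta^2$, it loses a factor $\delta^{-1/q}$, up to logarithms.

## IV. Lower Bounds

Both lower bounds remove the alignment by comparing distances. Let $E_l=\|\hat x^l-\Gamma x^l\|$ for an optimal $\Gamma$. With indices taken modulo $L$,
$$\big|\,\|\hat x^l-\hat x^{l+1}\|-\|x^l-x^{l+1}\|\,\big|\le E_l+E_{l+1}.\tag{4}$$
The *sharp rule* sets $a^l_k=1$ exactly when $\|x^l-p_k\|\le1$. It is admissible for every $\varepsilon$.

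### A. Decoupled Strategies

**Proposition 1.** *Under Assumptions 1–3, $\mathcal R_q^{\rm dec}\ge\delta/(80W)$.*

*Proof:* It suffices to treat $q=1$. We compare two experiments, both using the sharp rule. In experiment A, the robot starts at the origin and all noise is zero. Its trajectory does not depend on the map.

In experiment B, every position of this trajectory with first coordinate at least $W/2$ is shifted by $(\delta,0)$. This requires process noise of norm at most $\delta$. The noise $\xi^s$ cancels the shift, so $y^s$ and the inputs are unchanged. Landmarks in the right half of $\Omega$ are also shifted by $(\delta,0)$, cyclically within that half. This preserves the distribution of the map.

Call a landmark *left* if its first coordinate in A is below $W/2-1$, and *right* if that coordinate lies in $(W/2+1,W-\delta)$. These events have probabilities at least $1/4$ and $1/5$. A left or right landmark produces the same data in both experiments and hence receives the same estimate.

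If $l$ is left and $l+1$ is right, then by convexity of the norm their distance in B exceeds that in A by at least $2\delta/(\sqrt2W)\ge\delta/W$. Applying (4) in both experiments and averaging over $l$ gives
$$2\,\mathbb E\,\mathrm{err}_1^A+2\,\mathbb E\,\mathrm{err}_1^B\ge\delta/(20W).$$
Each expectation is at most the risk. ∎

### B. Arbitrary Strategies

For $s\le\delta$ with $W/s$ an integer, divide $\Omega$ into square cells of side $s$. Let $\bar x^l$ be the center of the cell containing $x^l$, and let $\bar x=(\bar x^1,\dots,\bar x^L)$.

**Lemma 2.** *Fix a strategy and a set $H\subseteq\{1,\dots,L\}$ determined by $\bar x$. Suppose that the disturbance can be chosen so that the data depend only on $\bar x$ and $(x^l)_{l\notin H}$. Then the risk is at least $\frac{s}{100}\,\mathbb E\big[(|H|/L)^{1/q}\big]$.*

*Proof:* For $l\in H$, condition on $\bar x$ and on all other landmarks. The estimates are then fixed, and $x^l$ is uniform in its cell. Any circle has length at most $4s$ inside the cell. Hence the left side of (4) is at most $s/32$ with probability at most $1/4$.

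Let $X$ count the $l\in H$ for which it exceeds $s/32$, so that $\mathbb E[X\mid\bar x]\ge3|H|/4$. For $H\ne\emptyset$, (4) gives
$$2\,\mathrm{err}_q\ge\frac s{32}\Big(\frac XL\Big)^{1/q}\ge\frac s{32}\,\frac X{|H|}\Big(\frac{|H|}L\Big)^{1/q}.$$
Taking expectations proves the claim. ∎

**Proposition 2.** *Under Assumptions 1–3, $\mathcal R_q\ge c(\varepsilon+\ell^{-2}\Psi_q)$.*

*Proof:* We apply Lemma 2 once for each term. In both cases $\xi^s=0$ and $v_\theta=0$. We set $\xi^l_k=R(-\theta_k)(\bar x^l-x^l)$ for $l\in H$ and $\xi^l_k=0$ otherwise. It remains to hide the landmarks in $H$ from the indicators.

If $\varepsilon>0$, take $s\in[\varepsilon/2,\varepsilon]$, $H=\{1,\dots,L\}$, $v_p=0$ and a fixed initial state. Declare $l$ visible exactly when $\|\bar x^l-p_k\|\le1$. This satisfies Assumption 2, so $\mathcal R_q\ge\varepsilon/200$.

For the second term, the process noise will keep the robot away from the visibility boundaries of about $\ell/\delta$ cells. Take
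$$s\in\Big[\frac\delta{400\ell},\frac\delta{200\ell}\Big],\qquad M=\min\{L,\lfloor\ell/\delta\rfloor\},$$
and consider the unit circles around $\bar x^1,\dots,\bar x^M$. Let $\mathcal A$ be the event that these centers are distinct and that no point of the plane lies within $2\delta$ of more than $30\ell$ of the circles.

A repeated center has probability at most $M^2s^2\le200^{-2}$. If a point is within $2\delta$ of the circle around $\bar x^l$, the nearest point of $\delta\mathbb Z^2$ is within $4\delta$ of the unit circle around $x^l$. For a fixed lattice point, this has probability at most $16\pi\delta/W^2\le\pi\delta$. It happens for more than $30\ell$ indices $l\le M$ with probability at most $(e\pi/30)^{30\ell}\le\delta^{30}$. Only $O(\delta^{-2})$ lattice points are relevant, so $\mathbb P(\mathcal A)\ge1/2$.

On $\mathcal A$, let $H$ consist of all landmarks in the $M$ chosen cells. Otherwise let $H=\emptyset$. Call a point *clear* if its distance to each of the $M$ circles exceeds $s$. On $\mathcal A$, the points of any disc of radius $\delta$ that are not clear occupy an area of at most
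$$30\ell\cdot2s\cdot2\pi\delta<\pi\delta^2.$$
Thus every such disc contains a clear point.

Start at a clear point of $\Omega$. Whatever input is applied, choose $v_{p,k}$ so that $p_{k+1}$ is the first clear point within $\delta$ of the nominal successor, in a fixed enumeration of $\mathbb Q^2$. At a clear point, the sharp rule gives the same indicator for $x^l$ and $\bar x^l$ whenever $l\in H$. By induction on $k$, the hypothesis of Lemma 2 holds.

If $M=L$, Lemma 2 gives $\mathcal R_q\ge c\delta/\ell$, which suffices. Otherwise, condition on centers $\bar x^1,\dots,\bar x^M$ for which $\mathcal A$ holds. Then $|H|-M$ is binomial with parameters $L-M$ and $Ms^2/W^2$. The conditional mean $\mu$ of $|H|$ satisfies
$$\frac\mu L\ge\max\Big\{\frac ML,\frac{Ms^2}{W^2}\Big\}\ge\frac c\ell\Big(\frac1{L\delta}+\delta\Big).$$
The variance is at most $\mu$, and $\mu\ge M\ge8$. By Chebyshev's inequality, $|H|\ge\mu/2$ with conditional probability at least $1/2$. Lemma 2 now gives $\mathcal R_q\ge c\,\ell^{-1-1/q}\Psi_q\ge c\,\ell^{-2}\Psi_q$. ∎

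## V. Visibility-Based Refinement for SLAM

### A. Estimation Scheme

Let $h\in[10W\delta,1/2]$ with $W/h$ an integer. Divide $\Omega$ into $N=(W/h)^2$ closed squares $S_j$ with centers $w_j$.

> **Algorithm 1: Survey and refinement**
>
> 1. For $j=1,\dots,N$ and $k=2j-2$, apply $u_k=(0,\arg(w_j-y^p_k)-y^\theta_k)$ and then $u_{k+1}=(\|w_j-y^p_k\|,0)$. Call time $2j$ key frame $j$, and set $\hat z_j=y^p_{2j}$.
> 2. For each $l$, take the first key frame $j$ with $a^l_{2j}=1$, and set $\hat x^l=\hat z_j+R(y^\theta_{2j})y^l_{2j}$.
> 3. Return any $(\tilde z_j),(\tilde x^l)$ that satisfy the linear constraints below.

Each coordinate of $\tilde z_j-\hat z_j$ must lie in $[-\delta,\delta]$, and each coordinate of $\tilde x^l-\hat x^l$ in $[-4\delta,4\delta]$. For every pair with $\|\hat x^l-\hat z_j\|\ge1/2$, let $\hat n$ be the unit vector along $\hat x^l-\hat z_j$, and require
$$\begin{aligned}
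\hat n^\top(\tilde x^l-\tilde z_j)&\le1+\varepsilon&&\text{if }a^l_{2j}=1,\\
\hat n^\top(\tilde x^l-\tilde z_j)&\ge1-\varepsilon-25\delta^2&&\text{if }a^l_{2j}=0.
\end{aligned}\tag{5}$$
Write $z_j=p_{2j}$ for the true key frame positions, and $d_j=\tilde z_j-z_j$ and $e_l=\tilde x^l-x^l$ for the errors.

**Lemma 3.** *Under Assumptions 1 and 2, we have $z_j\in S_j$ and $\|\hat x^l-x^l\|\le4\delta$, and Step 3 is feasible. Every solution satisfies $\|d_j\|\le3\delta$, $\|e_l\|\le10\delta$ and, for all $t\in[\varepsilon+\delta^2,1/100]$ and both signs,*
$$\pm(x^l-z_j)^\top(e_l-d_j)\ge-160\,t\quad\text{whenever }x^l-z_j\in B^\pm_t.\tag{6}$$

*Proof:* By induction, each move starts in $\Omega$ and has commanded length at most $2W$. Its heading error is at most $2\delta$. Hence $\|z_j-w_j\|\le(3+4W)\delta\le h/2$. Every landmark is then visible from the key frame in its square, and $\|\hat x^l-x^l\|\le\delta+(1+\varepsilon)\delta+\delta\le4\delta$. The bounds on $d_j$ and $e_l$ follow from the box constraints.

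For a pair occurring in (5), the vector $r=x^l-z_j$ is within $5\delta$ of $\hat x^l-\hat z_j$. Its component orthogonal to $\hat n$ thus has length at most $5\delta$. If $\|r\|\ge3/4$, then $\|r\|+\hat n^\top r\ge1$, so
$$0\le\|r\|-\hat n^\top r\le25\delta^2.\tag{7}$$
Together with $\hat n^\top r\le\|r\|$, this shows that the true positions satisfy (5).

If $r\in B^+_t$, the landmark is invisible, and if $r\in B^-_t$, it is visible. By (5) and (7),
$$\pm\hat n^\top(e_l-d_j)\ge-(\varepsilon+25\delta^2+2t)\ge-27t.$$
Since $\|r-\hat n\|\le10\delta+2t$, replacing $\hat n$ by $r$ changes the left side by at most $13\delta(10\delta+2t)\le132t$. ∎

**Proposition 3.** *Let Assumptions 1 and 2 hold, and let the map be regular. Suppose that $\rho:=\delta^2+\log^2L/L\le\delta$, and run Algorithm 1 with $h\in[10W\sqrt\rho,20W\sqrt\rho]$. For every disturbance and every solution in Step 3, the returned map satisfies*
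$$\mathrm{err}_q\le\begin{cases}C(\varepsilon+\rho^{1/q}\delta^{1-1/q}),&q>1,\\ C(\varepsilon+\rho\,\ell),&q=1.\end{cases}\tag{8}$$
*Moreover, one rigid motion achieves this bound for both the landmarks and the key frame positions.*

Condition (6) describes an approximate tensegrity framework [13], with struts in the outer band and cables in the inner band. It is unchanged when a rigid field is subtracted from all errors. We first show that the key frames sample thin bands evenly. This forces most errors to agree with one rigid field. We then bound the number of exceptions at every scale.

In Subsections B–D, the map is regular, the points $z_j\in S_j$ are arbitrary, and $\log^2L/L\le h^2\le10^{-4}$. The $d_j$ and $e_l$ are arbitrary vectors.

### B. Averages over Thin Bands

For $f\in[0,1]^N$, let $\bar f=\sum_jf_j\mathbf 1_{S_j}$, and let $f^\circ$ be the measure with mass $h^2f_j$ at $z_j$. The next lemma follows the high–low method of incidence geometry [14], [15].

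**Lemma 4.** *For $K=K^\pm_t$,*
$$\|K*(f^\circ-\bar f)\|_2^2\le C\|\bar f\|_1\,h^2/t,\qquad\|K*\bar f\|_2^2\le C\|\bar f\|_1^{3/2}.\tag{9}$$
*If, along a sequence, $t\to0$, $h^2/t\to0$ and $\bar f$ converges weakly to $f_\infty$, then $K*f^\circ\to\sigma*f_\infty$ in $L^2$.*

*Proof:* Let $\psi$ be a smooth even probability density on the unit disc, and let $\psi_P=P^2\psi(P\,\cdot)$ for $P>0$. Then $\widehat{\psi_P}(\omega)\ge\cos1$ for $\|\omega\|\le P$.

Write $\psi_P*(f^\circ-\bar f)=\sum_jf_jg_j$, where
$$g_j=\int_{S_j}\big(\psi_P(\cdot-z_j)-\psi_P(\cdot-y)\big)\,dy.$$
Since $\|\psi_P\|_2\le CP$ and $\|\nabla\psi_P\|_2\le CP^2$, we have $\|g_j\|_2^2\le Ch^4P^2\min\{1,P^2h^2\}$. Each point lies in the supports of at most $C\max\{1,(Ph)^{-2}\}$ of the $g_j$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\int_{\|\omega\|\le P}\big|\widehat{f^\circ}-\widehat{\bar f}\,\big|^2\le Ch^4P^2\sum_jf_j^2\le CP^2h^2\|\bar f\|_1.$$
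Combining this with (2) and summing over dyadic $P$ bounds the first norm in (9) by
$$Ch^2\|\bar f\|_1\sum_PP\min\{1,(tP)^{-2}\}\le C\|\bar f\|_1h^2/t.$$

For the second norm, (2) shows that frequencies below $P$ contribute at most $CP\|\bar f\|_1^2$, and those above $P$ at most $C\|\bar f\|_1/P$. Take $P=\|\bar f\|_1^{-1/2}$.

Along the sequence, the Fourier transform of $K*\bar f$ converges pointwise and boundedly to that of $\sigma*f_\infty$. The high-frequency bound just used is uniform, so the convergence holds in $L^2$. The first inequality in (9) completes the proof. ∎

### C. Rigidity

The next proof combines compactness, by means of Young measures, with an infinitesimal analogue of the Beckman–Quarles theorem on maps that preserve unit distances [16].

**Lemma 5.** *For every $\gamma\in(0,1)$ there is $\kappa=\kappa(\gamma,W)\ge100$ with the following property. If (6) holds for some $t\in[\kappa h^2,1/\kappa]$, then some rigid field $m$ satisfies $\|d_j-m(z_j)\|\le\kappa t$ for all but at most $\gamma N$ key frames, and $\|e_l-m(x^l)\|\le\kappa t$ for all but at most $\gamma L$ landmarks.*

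*Proof:* Suppose that there are counterexamples with $\kappa\to\infty$. In each, let $D$ be the infimum of the thresholds that could replace $\kappa t$ in the conclusion, so that $\kappa t\le D<\infty$. Subtract a rigid field that achieves threshold $2D$, and divide all vectors by $D$. Then:

- (i) condition (6) holds with right side $-160/\kappa$;
- (ii) at least $(1-\gamma)N$ of the $d_j$ have norm at most 2;
- (iii) no rigid field achieves threshold $1/2$.

Along the sequence, $t$, $h$ and $h^2/t$ tend to zero. Also $L\to\infty$ and $N\log L/L\le W^2/\log L\to0$. By (1), $\lambda_L-\lambda\to0$ uniformly on test sets of order $N$.

Embed $\mathbb R^2$ in the closed unit disc $Y$ by $\iota(w)=w/(1+\|w\|)$. Along a subsequence, the empirical measures of $(z_j,\iota d_j)$ and of $(x^l,\iota e_l)$ converge weakly on $\Omega\times Y$. Both limits have first marginal $\lambda$, so we write them as $\lambda(dz)\mu_z(da)$ and $\lambda(dx)\nu_x(db)$.

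Define a measure $\Pi$ on quadruples $(z,a,x,b)$ as follows. The pair $(z,\phi)$ has Lebesgue measure, restricted to $z\in\Omega$ and $x:=z+n(\phi)\in\Omega$. Given this pair, $(a,b)$ has law $\mu_z\otimes\nu_x$. Consider the continuous function
$$G(z,a,x,b)=(x-z)^\top\big((1-\|a\|)b-(1-\|b\|)a\big).$$
For $a=\iota d$ and $b=\iota e$, it equals $(x-z)^\top(e-d)$ divided by $(1+\|d\|)(1+\|e\|)$.

*Step 1: $G=0$ holds $\Pi$-almost everywhere.* Fix a sign and $\eta>0$. The set $\{\pm G<-\eta\}$ is a countable union of products $O\times O'$ of open subsets of $\Omega\times Y$. For one such product, choose continuous $F,F':\Omega\times Y\to[0,1]$ that are positive exactly on $O$ and $O'$, respectively. Put
$$f_j=F(z_j,\iota d_j),\quad f_\infty(z)=\int F(z,a)\,\mu_z(da),\quad g(x)=\int F'(x,b)\,\nu_x(db).$$
Then $\bar f\to f_\infty$ weakly. Let $U=\{K^\pm_t*f^\circ=0\}$ and $Z=\{\sigma*f_\infty=0\}$. Lemma 4 gives $|U\setminus Z|\to0$.

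By (i), for large $\kappa$ every landmark with $F'(x^l,\iota e_l)>0$ lies in $U$. Since $U$ is the complement of a union of at most $N$ annuli, every closed axis-parallel rectangle $Q\subseteq\Omega$ satisfies
$$\int_Qg\,d\lambda\le\limsup\lambda_L(Q\cap U)\le\lambda(Q\cap Z).$$
Hence $g\le\mathbf 1_Z$ almost everywhere, and $\int FF'\,d\Pi=\int_\Omega g\,(\sigma*f_\infty)\,dx=0$. Thus $\Pi(O\times O')=0$.

*Step 2: no mass lies on the boundary of $Y$.* If $\|a\|<1=\|b\|$, then $G=0$ means $n(\phi)^\top b=0$. For given $(x,b)$ this allows only two angles, so this case is $\Pi$-null. The same holds with $a$ and $b$ exchanged.

Therefore $\chi(z)=\mu_z(\operatorname{int}Y)$ and $\chi'(x)=\nu_x(\operatorname{int}Y)$ satisfy $\chi(1-\chi')=\chi'(1-\chi)=0$ almost everywhere. Equivalently,
$$\chi(z)=\chi'(z+n(\phi))\in\{0,1\}.$$
Mollify the equality in $z$. It then holds whenever both points lie in a slightly smaller open square. Differentiating in $\phi$ shows that the gradient of the mollified $\chi'$ is, at each point, orthogonal to a whole arc of directions. It therefore vanishes.

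Hence $\chi$ and $\chi'$ are almost everywhere equal to the same constant in $\{0,1\}$. By (ii), this constant is 1. We now identify $\operatorname{int}Y$ with $\mathbb R^2$.

*Step 3: the limits are bounded functions.* By Step 1, for almost every $x$ and almost every $\phi$ in an arc, $n(\phi)^\top b$ is $\nu_x$-almost surely constant. Hence $\nu_x$ is a point mass at some $e(x)$. Likewise, $\mu_z$ is a point mass at some $d(z)$, and
$$n(\phi)^\top e(z+n(\phi))=n(\phi)^\top d(z)\quad\text{almost everywhere.}\tag{10}$$

Every point of $\Omega$ has a quarter circle of unit steps that stay in $\Omega$. For any vector $w$, the directions in a quarter circle with $|n^\top w|\ge\|w\|/2$ have measure at least $\pi/6$. Apply (10) twice and use Fubini's theorem. For almost every $x$, this gives a set of pairs $(\phi,\phi')$ of measure at least $(\pi/6)^2$ with
$$\|e(x-n(\phi)+n(\phi'))\|\ge\|e(x)\|/4.$$
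The Jacobian of $(\phi,\phi')\mapsto n(\phi')-n(\phi)$ vanishes only on a null set, so the image of Lebesgue measure is absolutely continuous. The area of $\{\|e\|\ge\|e(x)\|/4\}$ is therefore bounded below by a positive constant independent of $x$. Since $e$ is finite almost everywhere, it is essentially bounded. By (10), so is $d$.

*Step 4: the limits are one rigid field.* Mollify (10) in $z$ and apply $\partial_\phi^2+1$, which annihilates the right side. With $n=n(\phi)$ and $n_\perp=n(\phi+\pi/2)$, the mollified $e$ satisfies
$$2\,n_\perp^\top\nabla e\,n_\perp-n^\top\nabla e\,n+n^\top\nabla^2e[n_\perp,n_\perp]=0$$
at $x=z+n$. For fixed $x$, the left side is a trigonometric polynomial in $\phi$ that vanishes on an arc, and hence everywhere.

Replacing $\phi$ by $\phi+\pi$ changes only the sign of the last term. Thus $2n_\perp^\top\nabla e\,n_\perp=n^\top\nabla e\,n$. Replacing $\phi$ by $\phi+\pi/2$ in this identity shows that both sides vanish. So the Jacobian $\nabla e$ is everywhere antisymmetric, and the mollified $e$ is a rigid field.

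Letting the mollification radius tend to zero gives $e=m$ for a rigid field $m$, and (10) gives $d=m$. By weak convergence, the fractions of key frames and landmarks whose vectors differ from $m$ by at least $1/2$ tend to zero. This contradicts (iii). ∎

### D. Error Tails

Let $\alpha(t)$ be the fraction of key frames with $\|d_j\|>t$, and let $\beta(t)$ be the fraction of landmarks with $\|e_l\|>t$. Set $\Lambda=700$.

**Lemma 6.** *There is $C_1\ge1$ such that, if (6) holds for some $t\in[C_1h^2,1/100]$, then*
$$\beta(\Lambda t)\le C_1\big(\alpha(t)+h^2/t\big),\qquad\alpha(\Lambda t)\le C_1\big(\beta(t)^2+h^2/t\big).\tag{11}$$

*Proof:* We show that a large error forces errors throughout a piece of a band, and then count such pieces.

Cover $\Omega$ by a constant number of closed axis-parallel squares $Q\subseteq\Omega$ of diameter at most $1/100$. For a square with center $o$, choose a coordinate quadrant facing the center of $\Omega$. In it, take unit vectors $n_1,n_2$ at $15^\circ$ and $75^\circ$ from the horizontal axis. Let $D_i\subseteq\Omega$ be the axis-parallel square of side $1/5$ centered at $o+n_i$. For $y\in Q$,
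$$|D_i\cap(y+B^\pm_t)|\ge t/10,\tag{12}$$
and every $y'$ within $\sqrt2h$ of $D_i$ satisfies $\|y'-y-n_i\|\le1/4$.

Suppose that $x^l\in Q$ and $\|e_l\|>\Lambda t$. For some $i$ we have $|n_i^\top e_l|\ge\|e_l\|/2$. For one choice of sign, it follows that $\pm(x^l-z)^\top e_l<-175t$ for all $z$ within $\sqrt2h$ of $D_i$. By (6), every such key frame that lies in $x^l+B^\pm_t$ has $\|d_j\|>t$.

Symmetrically, if $z_j\in Q$ and $\|d_j\|>\Lambda t$, then for some $i$ and some sign, all landmarks in $D_i\cap(z_j+B^\pm_t)$ have $\|e_l\|>t$. It suffices to count the exceptions for one choice of $Q$, $D=D_i$, $B=B^\pm_t$ and $K=K^\pm_t$.

*Landmarks.* Let $J$ be the set of $j$ for which $S_j$ meets $D$ and $\|d_j\|\le t$, and let $f=\mathbf 1_J$. The landmarks to be counted lie in $Q$ and outside every $z_j+B$ with $j\in J$.

Start from $U=Q$. Repeatedly remove one of these annuli if it covers more than a fraction $t/(20W^2)$ of the current $U$. Stop after at most $M=\lceil20W^2\log L/t\rceil$ removals. If there are $M$ removals, then $|U|\le1/L\le h^2/t$.

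Otherwise $\int_UK*f^\circ\le|U|/20$. On the other hand, $\bar f=1$ on $D$ outside a set of area at most $W^2\alpha(t)$. By (12) and (9),
$$\int_UK*f^\circ\ge\frac{|U|}{10}-C\alpha(t)-C\big(|U|\,h^2/t\big)^{1/2}.$$
In both cases $|U|\le C(\alpha(t)+h^2/t)$. The set $U$ contains all landmarks to be counted and is a test set of order $M$. By (1),
$$\lambda_L(U)\le2\lambda(U)+CM\log L/L\le C(\alpha(t)+h^2/t).$$

*Key frames.* Now let $J$ be the set of $j$ with $z_j\in Q$ for which all landmarks in $V_j=D\cap(z_j+B)$ have $\|e_l\|>t$. We may assume $J\ne\emptyset$. Start from $U=\emptyset$, and add a set $V_j$ with $j\in J$ as long as less than half of the area of some such set is covered.

If $M$ sets are added, (12) gives $|U|\ge Mt/20$, and $|U\cap V_j|\ge t/20$ for all $j\in J$. Since $t\ge C_1\log^2L/L$, (1) gives $\lambda_L(U)\ge\lambda(U)/4$ if $C_1$ is large enough. Hence $|U|\le C\beta(t)$.

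Put $f=\mathbf 1_J$ and $w=\|\bar f\|_1=W^2|J|/N$. By (9),
$$\frac w{20}\le\int_UK*f^\circ\le C\beta(t)^{1/2}\big(w^{3/2}+w\,h^2/t\big)^{1/2}.$$
Thus $w\le C\beta(t)(w^{1/2}+h^2/t)$, which implies $w\le C(\beta(t)^2+h^2/t)$. ∎

### E. Error Bounds

*Proof of Proposition 3:* Lemma 5 provides the alignment, and iterating Lemma 6 bounds the distribution of the remaining errors.

Set $C_2=3C_1^3$ and $\gamma=\Lambda^{-2(q+1)}/C_2$. By Lemma 3, we may apply Lemma 5 with $t=\kappa(h^2+\varepsilon)$. Let $m(x)=m_0+\vartheta R(\pi/2)x$ be the resulting field, and put
$$t_0=\max\{\kappa^2,C_1\}(h^2+\varepsilon)\le C(\rho+\varepsilon)\le C\delta.$$
Two of the key frames with $\|d_j-m(z_j)\|\le t_0$ are at distance at least 1. Since $\|d_j\|\le3\delta$, it follows that $\|m_0\|,|\vartheta|\le C\delta$. On $\Omega$, the rigid motion $\Gamma x=R(\vartheta)x+m_0$ thus differs from $x+m(x)$ by at most $C\delta^2\le C\rho$. It therefore suffices to bound the errors after subtracting $m$.

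For these errors, let $\tau=\max\{\alpha,\beta\}$. Then $\tau(t)\le\gamma$ for $t\ge t_0$, and $\tau(t)=0$ for $t\ge C_3\delta$, where we take $C_3\delta\ge t_0$. Applying (11) twice gives, for $t\ge t_0$,
$$\tau(\Lambda^2t)\le C_2\big(\tau(t)^2+h^2/t\big)\le\Lambda^{-2(q+1)}\tau(t)+C_2h^2/t.$$
Here Lemma 6 applies for $t\le C_3\delta$ because $\delta$ is small, and the inequality is trivial for larger $t$. Iterating along $\Lambda^{2i}t_0$ and using monotonicity yields
$$\tau(t)\le C\big((t_0/t)^{q+1}+\rho/t\big),\qquad t\ge t_0.$$
For both key frames and landmarks, the mean $q$-th power of the error is therefore at most
$$\int_0^\infty qt^{q-1}\tau(t)\,dt\le Ct_0^q+C\rho\int_{t_0}^{C_3\delta}t^{q-2}\,dt.$$
Since $\delta^2\le\rho\le\delta$, this gives (8). ∎

*Proof of Theorem 2:* The lower bounds are Propositions 1 and 2. Steps 1 and 2 of Algorithm 1 form a decoupled strategy with error at most $4\delta$, which completes Statement 1.

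Considering $L\le\delta^{-3}$ and $L>\delta^{-3}$ separately shows that $\rho\le C\ell^2(\delta^2+1/L)$. If $\rho>\delta$, then $4\delta\le C\ell^2\Psi_q$, so the decoupled strategy suffices. If $\rho\le\delta$, Proposition 3 bounds the error on regular maps by $C(\varepsilon+\ell^3\Psi_q)$. By Lemmas 1 and 3, the other maps add at most $10\delta/L\le10\Psi_q$ to the risk. ∎

## VI. Discussion

### A. When the Linear Bound Is Optimal

Suppose that Assumption 2 is replaced by permanent visibility, or by indicators that the adversary chooses freely. Lemma 2 then applies with all landmarks hidden and $s\in[\delta/2,\delta]$, so every strategy has risk at least $\delta/200$. The order of the noise term in [1] is thus optimal when the indicators carry no geometric information. For $L\ge\delta^{-2}$ and $\varepsilon\le\delta^2$, a sensor with finite range permits a more accurate map than one that always sees every landmark.

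The order $\delta$ also persists for the largest landmark error, even if $\varepsilon=0$. Take $H=\{1\}$ and $s\in[\delta/16,\delta/8]$. Every disc of radius $\delta$ contains a point that is clear of the single circle around $\bar x^1$, so the construction in Proposition 2 applies. The constant in Lemma 2 does not depend on $q$, and letting $q\to\infty$ gives the lower bound $\delta/1600$.

Alignment is needed because the data cannot detect a common translation of the map and trajectory by $\delta$ when $\xi^s$ cancels it.

### B. Scope of the Results

Proposition 3 is deterministic once the map is regular. Its survey takes $2N\le1/\rho$ steps, and its linear program has $2(N+L)$ unknowns. The landmark measurements enter only through the initial estimate in Step 2. Any initial estimate with a known error bound of order $\delta$ can replace it, after adjusting the constants in Step 3. This includes the estimate of [1] once its transient terms are of that order.

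The lower bounds are proved for the range measurement model only. The upper bound requires correct indicators outside the band of half-width $\varepsilon$, so it does not cover occlusions or missed detections. Algorithm 1 is a batch method, and the constants obtained from the compactness argument in Lemma 5 are not explicit.

## VII. Conclusion

This paper determined, up to logarithmic factors, the minimax aligned map error for planar SLAM with range measurements, uniformly random landmarks, a finite sensor range and small adversarial noise. Decoupled schemes cannot improve on a linear dependence on the noise. With sufficiently many landmarks and a sufficiently sharp range, one coupled linear program attains the order $\delta^{1+1/q}$, and process noise prevents any strategy from achieving a better exponent. Open problems include closing the logarithmic gap, tolerating incorrect indicators, and attaining the same rate recursively.
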